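\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{teo}{Theorem}[section]
\newtheorem{coro}[teo]{Corollary}
\newtheorem{prop}[teo]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[teo]{Definition}
\newtheorem{nota}[teo]{Remark}
\newtheorem{ex}[teo]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\ri}{ri}

\title{Compensated Convex Smoothing up to the Boundary,\\
Ilmanen's Lemma and Simple Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In $\R^n$, the mixed compensated convex transform preserves order, produces
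$C^{1,1}$ functions, and leaves unchanged the functions whose Hessian is below a
chosen threshold. We prove that a convex body carries an operator with these three
properties, up to its boundary, if and only if it is a simple polytope. Simple
polytopes are also exactly the convex bodies on which Ilmanen's lemma holds, that
is, on which a $C^{1,1}$ function can always be inserted between a continuous
semiconvex function and a larger continuous semiconcave one. Our Hessian bounds
are linear in the curvature parameter and in the oscillation of the data, and the
oscillation can be omitted precisely for simplices. The construction applies upper
transforms face by face, with a parameter that grows with the dimension of the
face. On the $n$-dimensional cube its bound is exponential in $n$. By a second
construction, in which order preservation is not required, we show that the best
constant in Ilmanen's lemma on the cube has order exactly $n$. We also estimate
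the error of a grid version of the new transform, for continuous data on a box and
a sufficiently large parameter.
\end{abstract}

\medskip
\noindent{\bf 2020 Mathematics Subject Classification}: 26B25, 52A41, 52B11,
49J52, 41A29

\section{Introduction}\label{Sec.Intro}

There are two parts to this work. In the first we find all bounded convex domains
on which the smoothing theory of compensated convex transforms, introduced for
$\R^n$ by Zhang \cite{Zha08}, can be carried up to the boundary, and we construct
the corresponding transform. In the second we look more closely at boxes, the
domains of images and data arrays. There we measure the cost of the boundary in
terms of the dimension, and we discretize the transform.

We begin with the whole space. The lower and upper transforms of a bounded
$f:\R^n\to\R$, with parameter $\lambda>0$, are
\begin{equation}\label{Eq.Global}
 C^l_\lambda(f)=\co[f+\lambda|\cdot|^2]-\lambda|\cdot|^2,\qquad
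 C^u_\lambda(f)=-C^l_\lambda(-f),
\end{equation}
where $\co$ denotes the convex envelope. A function $u$ on a convex set $E$ is
\emph{$\lambda$-semiconvex} if $u+\lambda|\cdot|^2$ is convex, and
\emph{$\lambda$-semiconcave} if $-u$ is $\lambda$-semiconvex. We write
$\B_\lambda(E)$ for the continuous functions with both properties. These are the
functions whose gradient along $E$ is $2\lambda$-Lipschitz. The mixed transform
$Sf=C^u_\lambda(C^l_\lambda(f))$ has three properties \cite{Zha08,Ber10,OCZ20}:
\begin{itemize}
\item[(a)] it \emph{preserves order}: $f\le g$ implies $Sf\le Sg$;
\item[(b)] it is \emph{tight}: $Sf=f$ whenever $f\in\B_\lambda$;
\item[(c)] it is \emph{smoothing}: $Sf\in C^{1,1}$ for every $f$.
\end{itemize}
Property (b) distinguishes it from mollification and from the Lasry--Lions
regularization \cite{LL86}. Call $(u,v)$ a \emph{$\lambda$-pair} if $u\le v$ are
continuous, $u$ is $\lambda$-semiconvex and $v$ is $\lambda$-semiconcave. Then
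(a)--(c) imply Ilmanen's lemma \cite{Ilm93,Ber10,FZ10}: for every bounded
$\lambda$-pair there is a $C^{1,1}$ function between $u$ and $v$, namely $Su$.

Now let the data be given on a convex body $P$, the closure of a non-empty bounded
open convex set. Zhang, Orlando and Crooks \cite{ZOC19} raised the problem of
defining the transforms in this setting. Their local transforms are obtained by
extending $f$ by its infimum or its supremum. They can be computed efficiently,
but they are constant on $\partial P$, so (b) is lost there even for affine data.
One can instead extend $f$ by $\pm\infty$, an option also discussed in
\cite{ZOC19}. This keeps (a) and (b) but loses (c): for any choice of its two
parameters, the mixed transform on a square can fail to be differentiable
(Example \ref{Ex.Corner}). One is led to ask whether some other definition retains
all three properties.

The answer depends only on the facial structure of $P$. Recall that an
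$n$-dimensional polytope is \emph{simple} if each vertex lies on exactly $n$
edges. Boxes, simplices and convex polygons are simple, whereas a pyramid with
square base is not. Our main result (Theorem \ref{Thm.Main}) is that, for a convex
body $P$,
\[
 \begin{gathered}
 \text{an operator with (a)--(c) exists on }P
 \iff \text{Ilmanen's lemma holds on }P\\
 \iff P\text{ is a simple polytope.}
 \end{gathered}
\]
The output then lies in $\B_{C(\lambda+O_f)}(P)$, where $O_f=\sup f-\inf f$ and
$C$ depends only on $P$. The term $O_f$ can be omitted if and only if $P$ is a
simplex.

The operator is built from what we call the \textbf{graded mixed transform}. On a
rectangle with shorter side $\delta$ it has three steps: a lower transform with
parameter $\lambda$, an upper transform with parameter $\lambda$ on each of the
four sides, and an upper transform with parameter $4\lambda$ on the rectangle. If
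$\lambda\ge 4O_f/\delta^2$, the result lies in $\B_{10\lambda}$ on the closed
rectangle. Raising the parameter prevents a supporting paraboloid from joining a
corner to another contact point, and it forces contact segments to meet the sides
transversally.

Unlike in $\R^n$, the constants must depend on the dimension. We prove that the
best constant in Ilmanen's lemma on $[0,1]^n$ lies between $2n-1$ and $2100\,n$
(Theorem \ref{Thm.Cube}).

Among earlier results, the closest are the following. Bernard \cite{Ber10} obtains
(a)--(c) in Hilbert spaces. He and Fathi and Zavidovique \cite{FZ10} insert
locally $C^{1,1}$ functions on open sets and manifolds without boundary.
Kry\v{s}tof \cite{Kry18,Kry21} treats general moduli and certain Banach spaces,
and proves a global insertion theorem on intervals of $\R$. We know of no earlier
version that is valid up to the boundary of a convex body of dimension at least
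two when $\lambda>0$. For $\lambda=0$ there are classical ones. On a simplex an
affine function can be inserted, by the finite-dimensional case of Edwards'
theorem \cite{Edw65}. On a simple polytope one can interpolate the vertex values
with Wachspress coordinates \cite{War96,FGS14}. Both use only the vertex values,
which do not suffice when $\lambda>0$. Regularity theorems for convex envelopes
\cite{GR90,KK01,DF15} rely on coercivity or on conditions at the boundary, and
some such condition is needed in view of Example \ref{Ex.Corner}.

Three ingredients of our proofs are borrowed. Estimating an envelope by moving its
contact points comes from \cite{GR90,KK01}, and gluing regularizing operators by a
partition of unity is used in \cite{Ber10}. The last step for the cube follows the
extension formula of Azagra, Le Gruyer and Mudarra \cite{ALM18}.

Section \ref{Sec.Notat} collects background material, and Section \ref{Sec.Main}
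states the main results. Section \ref{Sec.Num} gives the grid scheme, Section
\ref{Sec.Ex} two examples, and Section \ref{Sec.Conc} some closing remarks. The
proofs are in the Appendix.

\section{Notation and Preliminaries}\label{Sec.Notat}

We refer to \cite{Roc70,CS04} for convex and semiconcave functions and to
\cite{Zie95} for polytopes. For a face $F$, the symbols $\ri F$, $\partial F$ and
$\aff F$ denote its relative interior, relative boundary and affine hull. The body
$P$ counts as a face of itself, and a \emph{facet} of $F$ is a face of codimension
one in $F$. A function is \emph{differentiable on $P$} if it has a first-order
expansion, relative to $P$, at every point of $P$. A map between spaces of bounded
functions is \emph{nonexpansive} if it is $1$-Lipschitz in the supremum norm. This
holds whenever it preserves order and commutes with the addition of constants.

For a non-empty $E\subset\R^n$, a bounded $f:E\to\R$, $\lambda\ge0$ and $x\in E$,
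set
\begin{equation}\label{Eq.Intr}
 C^l_\lambda(f;E)(x)=\sup\big\{\ell(x)-\lambda|x|^2:\ \ell\text{ affine},\
 \ell-\lambda|\cdot|^2\le f\text{ on }E\big\},
\end{equation}
and $C^u_\lambda(f;E)=-C^l_\lambda(-f;E)$. For $\lambda>0$ these are the mixed
Moreau envelopes $M^\lambda(M_\lambda(f^{\infty}))$ and
$M_\lambda(M^\lambda(f^{-\infty}))$ of \cite{ZOC19}, restricted to $E$. Both
preserve order, commute with the addition of constants, and take values in
$[\inf f,\sup f]$. The lower transform is unchanged when $f$ is replaced by its
lower semicontinuous envelope. We use the following facts, together with their
counterparts for the upper transform.

\begin{prop}\label{Prop.Basic}
Let $f:E\to\R$ be bounded.
\begin{itemize}
\item[$(i)$] If $E$ is closed and convex and $f$ is continuous and
$\lambda$-semiconvex, then $C^l_\lambda(f;E)=f$. If $E$ is a polytope or $\R^n$,
then $C^l_\lambda(f;E)$ is continuous and $\lambda$-semiconvex for every $f$.
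\item[$(ii)$] Let $f$ be lower semicontinuous. If $E$ is compact, or if $E=\R^n$
and $\lambda>0$, then
\begin{equation}\label{Eq.Rep}
 C^l_\lambda(f;E)(x)=\min\sum_j\theta_j\big(f(x_j)+\lambda|x_j-x|^2\big),
\end{equation}
the minimum being over finite convex combinations $x=\sum_j\theta_jx_j$ of distinct
points $x_j\in E$ with weights $\theta_j>0$.
\item[$(iii)$] If, in $(ii)$, $E$ is convex and $\lambda>0$, then every minimizing
combination satisfies $|x_i-x_j|\le2\sqrt{O_f/\lambda}$ for all $i,j$.
\end{itemize}
\end{prop}

Parts $(i)$ and $(ii)$ are standard; see \cite[Theorems 10.2 and 12.1, \S17]{Roc70}
and \cite[Section 2]{ZOC19}. Part $(iii)$ is the usual locality property. To see
it, move a small mass $\varepsilon$ from each of $x_i,x_j$ to their midpoint. The
sum increases by at most $\varepsilon(2O_f-\lambda|x_i-x_j|^2/2)$, which must
therefore be non-negative. Note also that if $x$ lies in a face of a convex set
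$E$, then all the points $x_j$ in \eqref{Eq.Rep} lie in that face.

We will verify semiconvexity by Schwarz's classical criterion. A continuous
function $w$ on a convex set $F$ is $\mu$-semiconvex provided that
\begin{equation}\label{Eq.Schwarz}
 \limsup_{t\to0}\frac{w(x+t\xi)+w(x-t\xi)-2w(x)}{t^2}\ge-2\mu|\xi|^2
\end{equation}
for every $x\in\ri F$ and every $\xi$ parallel to $F$.

The geometry of the domain enters through the following notion.

\begin{defi}\label{Def.Adm}
Let $\kappa\ge1$ and $0<r\le\infty$. We call $(\kappa,r)$ \emph{admissible} for a
polytope $P$ if the following holds for every face $F$ with $\dim F\ge2$. Let
$y,y'\in F$ lie in no common facet of $F$, let $|y-y'|\le r$, and let $E$ be the
smallest face containing $y'$.
\begin{itemize}
\item[(G1)] If $y$ lies in a facet $H$ of $F$ and $d=\dist(y',\aff H)$, then either
$|y-y'|\le\kappa d$, or there is $z\in H\cap E$ with $|z-y'|\le\kappa d$.
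\item[(G2)] If $y$ lies in two distinct facets $H_1,H_2$ of $F$, then
$y'\in[z_1,z_2]$ for some $z_i\in H_i\cap E$ with $|z_i-y'|\le\kappa|y-y'|$.
\end{itemize}
\end{defi}

\begin{prop}\label{Prop.Geom}
\begin{itemize}
\item[$(i)$] A simple polytope $F$ can be covered by finitely many open balls $B_a$
such that $F\cap B_a=\Delta_a\cap B_a$ for some simplex $\Delta_a\subset F$ of the
same dimension as $F$.
\item[$(ii)$] Every simple polytope has an admissible $(\kappa,r)$. For a simplex
one can take $r=\infty$. For a rectangular box with shortest side $\delta$ one can
take $(\kappa,r)=(1,\delta/2)$.
\end{itemize}
\end{prop}

\section{Main Results}\label{Sec.Main}

We first classify the domains, then describe the transform on which the
classification rests, and finally turn to the dependence on the dimension.

\begin{teo}\label{Thm.Main}
For a convex body $P\subset\R^n$ the following are equivalent.
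\begin{itemize}
\item[$(i)$] $P$ is a simple polytope.
\item[$(ii)$] There are a constant $C$ and, for each $\lambda>0$, an
order-preserving nonexpansive map $S_\lambda$ on the bounded functions on $P$ such
that, for every $f$,
\begin{equation}\label{Eq.Pinch}
 C^l_\lambda(f;P)\le S_\lambda f\le C^u_\lambda(f;P)
 \qquad\text{and}\qquad S_\lambda f\in\B_{C(\lambda+O_f)}(P).
\end{equation}
\item[$(iii)$] There is a map from the continuous functions on $P$ to the
differentiable functions on $P$ which fixes every affine function, and which is
order-preserving or nonexpansive.
\item[$(iv)$] There is a constant $C$ such that, for every $\lambda>0$ and every
$\lambda$-pair $(u,v)$ on $P$, some $w\in\B_{C(\lambda+O_u)}(P)$ satisfies
$u\le w\le v$.
\item[$(v)$] Whenever $u\le v$ are continuous on $P$, with $u$ convex and $v$
concave, some function $w$ differentiable on $P$ satisfies $u\le w\le v$.
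\end{itemize}
\end{teo}

\begin{nota}
The inequalities in \eqref{Eq.Pinch} give $S_\lambda f=f$ for $f\in\B_\lambda(P)$.
Together with \eqref{Eq.Rep}, they give $|S_\lambda f-f|\le L^2/(4\lambda)$ on all
of $P$ when $f$ is $L$-Lipschitz, so there is no boundary layer in the error. In
the other direction, $(iii)$ asks for no linearity, locality or estimate. On a
disc, for example, no order-preserving filter that is exact on affine data can
have differentiable output for all continuous data.
\end{nota}

\begin{coro}\label{Cor.Simplex}
Statement $(ii)$ holds with $\B_{C\lambda}(P)$ in place of
$\B_{C(\lambda+O_f)}(P)$ if and only if $P$ is a simplex. The same is true of
statement $(iv)$.
\end{coro}

\begin{defi}\label{Def.Graded}
Let $P$ be a simple polytope of dimension $n$, fix an admissible $(\kappa,r)$ and
put $\Lambda=30\kappa^4$. For a box with shortest side $\delta$ take instead
$\kappa=1$, $r=\delta/2$ and $\Lambda=10$. Given $\lambda>0$, set
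\[
 \tau_1=\lambda,\qquad \tau_k=4\kappa^2\Lambda^{k-2}\lambda\quad(2\le k\le n).
\]
For a bounded $f:P\to\R$ let $u=C^l_\lambda(f;P)$. The \emph{graded mixed
transform} $w=\G_\lambda f$ is defined by induction on the dimension of the faces.
At the vertices, $w=u$. For a face $F$ of dimension $k\ge1$,
\begin{equation}\label{Eq.Graded}
 w=C^u_{\tau_k}(\varphi_F;F)\ \text{ on }\ri F,\qquad\text{where}\quad
 \varphi_F=\begin{cases}w&\text{on }\partial F,\\ u&\text{on }\ri F.\end{cases}
\end{equation}
\end{defi}

\begin{teo}\label{Thm.Graded}
In the setting of Definition \ref{Def.Graded}, the following hold.
\begin{itemize}
\item[$(i)$] $\G_\lambda$ preserves order, commutes with the addition of constants,
and satisfies
\[
 C^l_\lambda(f;P)\le\G_\lambda f\le C^u_\lambda(f;P).
\]
\item[$(ii)$] If $O_f\le\lambda r^2$, then
$\G_\lambda f\in\B_{\Lambda^{k-1}\lambda}(F)$ for every face $F$ of dimension
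$k\ge1$. In particular, $\G_\lambda f\in\B_{\Lambda^{n-1}\lambda}(P)$.
\item[$(iii)$] Let $\tilde f:\R^n\to[\inf f,\sup f]$ be any extension of $f$. If
$x\in P$ and $\dist(x,\partial P)>4\sqrt{O_f/\lambda}$, then
$\G_\lambda f(x)=C^u_{\tau_n}(C^l_\lambda(\tilde f))(x)$.
\end{itemize}
\end{teo}

\begin{nota}
By $(iii)$, $\G_\lambda f$ continues a classical mixed transform from the interior
to the boundary. On a simplex the condition $O_f\le\lambda r^2$ is void. For a
general simple polytope, the operator $S_\lambda$ of Theorem \ref{Thm.Main} avoids
this condition by gluing the graded transforms of finitely many simplices.
\end{nota}

The bound in Theorem \ref{Thm.Graded} is exponential in $n$. For the insertion
problem on the cube, a different argument gives the true order of growth.

\begin{teo}\label{Thm.Cube}
Let $P=[0,1]^n$ and $\lambda>0$.
\begin{itemize}
\item[$(i)$] For every $\lambda$-pair $(u,v)$ on $P$ there is $w\in\B_K(P)$ with
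$u\le w\le v$ and $K=2100\,n(\lambda+O_u)$.
\item[$(ii)$] There are $\lambda$-pairs $(u,v)$ on $P$, with $O_u$ arbitrarily
small, for which $u\le w\le v$ and $w\in\B_K(P)$ imply $K\ge(2n-1)\lambda$.
\end{itemize}
\end{teo}

\section{Numerical Scheme}\label{Sec.Num}

Let $P$ be a box with sides parallel to the axes and vertices in $h\Z^n$, and write
$F_h=F\cap h\Z^n$ for each face $F$. The discrete graded transform
$w^h=\G^h_\lambda f$ is computed as follows.
\begin{enumerate}
\item Compute $u^h=C^l_\lambda(f;P_h)$ and initialize $w^h=u^h$.
\item For $k=1,\dots,n$ and each face $F$ of dimension $k$, compute
$C^u_{\tau_k}(w^h;F_h)$ and overwrite $w^h$ with it at the grid points of $\ri F$.
\end{enumerate}
Here $\tau_1=\lambda$ and $\tau_k=4\cdot10^{k-2}\lambda$ for $k\ge2$. Each
transform is the convex envelope of finitely many data, up to a quadratic term and
a sign. No value of $f$ outside $P$ has to be chosen. For an image, the scheme
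takes two transforms in two dimensions and four in one dimension.

\begin{teo}\label{Thm.Num}
Let $f$ be continuous on $P$ with modulus of continuity $\omega_f$, and let
$\lambda\ge4O_f/\delta^2$, where $\delta$ is the shortest side of $P$. Then
\[
 \max_{P_h}|\G^h_\lambda f-\G_\lambda f|\le
 \omega_f(h\sqrt n)+n\,10^{n-1}\lambda h^2 .
\]
\end{teo}

\section{Prototype Examples}\label{Sec.Ex}

The first example shows why the parameter has to be graded, and the second why the
polytope has to be simple. Both are used in the Appendix.

\begin{ex}\label{Ex.Corner}\textbf{A corner of the cube.}
Let $P=[0,1]^n$, $\lambda,\tau>0$ and $0<\rho\le1$, and define
\begin{equation}\label{Eq.Corner}
 \pi(z)=-\lambda|z|^2+(\lambda+\tau)\Big(2\rho\sum_iz_i-\rho^2\Big),\qquad
 u=\max\{0,\pi\}.
\end{equation}
Then $u$ is $\lambda$-semiconvex and $O_u\le n(\lambda+\tau)^2\rho^2/\lambda$. Its
ungraded mixed transform is
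$v=C^u_\tau(C^l_\lambda(u;P);P)=C^u_\tau(u;P)$. Along the coordinate vectors $e_i$
we have $\pi(te_i)=\tau t^2-(\lambda+\tau)(t-\rho)^2$. The values of $v$ on an edge
depend only on those of $u$ on that edge, so
\begin{equation}\label{Eq.Edges}
 0\le u(te_i)\le v(te_i)\le\tau t^2\qquad(0\le t\le1).
\end{equation}
If $v$ were differentiable at $0$, its gradient there would vanish. However, for
$c=(\rho,\dots,\rho)$ and $0\le t\le 1$, semiconcavity gives
\[
 v(tc)\ge t\big(\pi(c)-\tau|c|^2\big)=t(n-1)(\lambda+\tau)\rho^2 .
\]
Thus, for $n\ge2$, $v$ is not differentiable at $0$. This happens for all $\lambda$
and $\tau$, and for data of arbitrarily small oscillation.
\end{ex}

\begin{ex}\label{Ex.Vertex}\textbf{A vertex that is not simple.}
Let $P$ be a polytope, and prescribe a number $f(p)$ at each vertex $p$. The lower
and upper boundaries of the convex hull of the points $(p,f(p))$ are the graphs of
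a continuous convex function $u$ and a continuous concave function $v\ge u$. On
each edge, both equal the affine interpolant of $f$.

Suppose that a vertex $p_0$ has neighbours $p_1,\dots,p_N$ with $N>n$. After
relabelling, $\sum_i\alpha_i(p_i-p_0)=0$ with $\alpha_1\ne0$. Take $f(p_1)=1$ and
$f=0$ at all other vertices. If $u\le w\le v$ and $w$ is differentiable at $p_0$,
then $\nabla w(p_0)\cdot(p_i-p_0)$ equals $1$ for $i=1$ and $0$ for $i>1$. This
gives $\alpha_1=0$, so no such $w$ exists.
\end{ex}

\section{Conclusions}\label{Sec.Conc}

Order preservation, tightness and $C^{1,1}$ regularity up to the boundary are
compatible on simple polytopes and on no other convex body. In particular they are
compatible on the boxes considered in \cite{ZOC19}, where, for $\lambda$ large
relative to the oscillation, finitely many classical transforms suffice.

One quantitative question is left open. For data of small oscillation on the
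$n$-cube, insertion costs a factor of order $n$. For an order-preserving tight
operator we have shown only that the best factor lies between $2n-1$ and
$10^{n-1}$.

\appendix
\section{Appendix: Proofs of main results}\label{Sec.Proofs}

\noindent{\bf Proof of Proposition \ref{Prop.Geom}.}
\textit{Part $(i)$:} Let $k=\dim F$ and $p\in F$. Since $F$ is simple, there are
affine coordinates on $\aff F$, centred at $p$, in which $F$ coincides near $p$
with $\R^m\times[0,\infty)^{k-m}$. Take a small $m$-simplex in $\R^m\times\{0\}$
with $0$ in its relative interior, and form its convex hull with
$\varepsilon e_{m+1},\dots,\varepsilon e_k$ for small $\varepsilon>0$. This is a
$k$-simplex contained in $F$ which coincides with $F$ near $p$. Compactness gives
the finite cover.

\textit{Part $(ii)$:} There are finitely many faces, so we may treat one face $F$
at a time.

Suppose first that $F$ is a simplex, with vertices $p_i$, barycentric coordinates
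$\beta_i$ and facets $H_i=\{\beta_i=0\}$. Let $\kappa$ be the ratio of its diameter
to its smallest height. For $i\ne j$ put
\[
 z_{ij}=y'+\beta_i(y')(p_j-p_i)\in H_i .
\]
Then $|z_{ij}-y'|\le\kappa\dist(y',\aff H_i)$, and $z_{ij}\in E$ if
$\beta_j(y')>0$. This proves (G1) for $H=H_i$ unless $y'=p_i$, in which case
$|y-y'|\le\diam F\le\kappa d$. If $y\in H_i\cap H_j$, then $\beta_i(y')$ and
$\beta_j(y')$ are positive, and the distances from $y'$ to $\aff H_i$ and
$\aff H_j$ are at most $|y-y'|$. Hence (G2) holds with the points $z_{ij}$ and
$z_{ji}$. No bound on $|y-y'|$ was used.

Any face $F$ of a simple polytope is simple, so it has a cover as in $(i)$. Let
$\kappa$ be the largest of the constants of the simplices $\Delta_a$. Choose $r>0$
such that every closed ball of radius $\kappa r$ centred in $F$ lies in some $B_a$.
Inside $B_a$ the faces of $F$ and of $\Delta_a$ coincide. All points occurring in
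(G1) and (G2) lie within $\kappa r$ of $y'$, so both properties pass from
$\Delta_a$ to $F$.

Finally let $F$ be a box and $|y-y'|\le\delta/2$. Choose Euclidean coordinates in
which $F=\prod_i[0,\delta_i]$ and the facets through $y$ have the form
$\{x_i=0\}$. For each such $i$ we have $0<y_i'\le\delta/2$. In (G1) take the
orthogonal projection $z=y'-y_i'e_i$. In (G2) take the two points
$y'\mp(y_i'e_i-y_j'e_j)$. Both properties hold with $\kappa=1$. \hfill$\square$

\medskip
\noindent{\bf Proof of Theorem \ref{Thm.Graded}.}
Write $u=C^l_\lambda(f;P)$ and $w=\G_\lambda f$, and note that
$\lambda=\tau_1\le\dots\le\tau_n$.

\textit{Part $(i)$:} We show by induction on $k=\dim F$ that
$w=C^u_{\tau_k}(\varphi_F;F)$ on the whole of $F$, and that $w$ is continuous,
$\tau_k$-semiconcave and at least $u$ there. By the induction hypothesis (trivially
if $k=1$), $w$ is continuous and at least $u$ on $\partial F$. Since $u$ is
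continuous, $\varphi_F$ is upper semicontinuous, and \eqref{Eq.Rep} gives
\begin{equation}\label{Eq.RepUp}
 C^u_{\tau_k}(\varphi_F;F)(x)=
 \max\sum_j\theta_j\big(\varphi_F(x_j)-\tau_k|x_j-x|^2\big).
\end{equation}
If $x$ lies in a facet of $F$, so do the $x_j$. On that facet $\varphi_F=w$ is
$\tau_k$-semiconcave, so the maximum is $w(x)$. The remaining claims follow from
Proposition \ref{Prop.Basic}$(i)$ and $w\ge\varphi_F\ge u$.

Each step of the construction preserves order and commutes with the addition of
constants. The function $v=C^u_\lambda(f;P)\ge u$ is continuous and
$\tau_k$-semiconcave for every $k$. Thus $\varphi_F\le v$ implies $w\le v$ on $F$,
and induction gives $w\le v$ on $P$. In particular, every $\varphi_F$ takes its
values in $[\inf f,\sup f]$.

\textit{Part $(ii)$:} Let $F$ have dimension $k\ge1$, put $\tau=\tau_k$, and fix
$x\in\ri F$. As $w$ is $\tau$-semiconcave on $F$, there is a paraboloid
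$q=\ell+\tau|\cdot|^2$, with $\ell$ affine, such that $q\ge w$ on $F$ and
$q(x)=w(x)$. Set $\psi=q-\varphi_F$. Then
\begin{equation}\label{Eq.Gap}
 q-w\text{ is convex on }F,\qquad 0\le q-w\le\psi .
\end{equation}
Let $x=\sum_j\theta_jx_j$ attain the maximum in \eqref{Eq.RepUp}. Since
$q(x)=\sum_j\theta_j(q(x_j)-\tau|x_j-x|^2)$, we have $\psi(x_j)=0$ for every $j$.
We call the $x_j$ the contact points.

Let $k=1$. If $x$ is the only contact point, then $w(x)=u(x)$, so the second
differences of $w$ at $x$ are at least those of $u$. Otherwise \eqref{Eq.Gap} shows
that $w=q$ near $x$. In both cases \eqref{Eq.Schwarz} holds with $\mu=\lambda$, and
hence $w\in\B_\lambda(F)$.

Now let $k\ge2$, and assume that $w\in\B_\mu(H)$ for every facet $H$ of $F$, where
$\mu=\Lambda^{k-2}\lambda\ge\lambda$. Then $\tau=4\kappa^2\mu$. By Proposition
\ref{Prop.Basic}$(iii)$, the distance between two contact points is at most
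$2\sqrt{O_f/\tau}\le r$.

\textit{Step 1: two bounds for $\psi$.} Let $y$ be a contact point, and let $E$ be
the smallest face containing it. We claim that
\begin{equation}\label{Eq.Upper}
 \psi(z)\le(\tau+\mu)|z-y|^2\qquad(z\in E).
\end{equation}
Let $\chi=q-u$ if $E=F$, and $\chi=q-w$ otherwise. On $E$ the function $\chi$ is
$(\tau+\mu)$-semiconcave, $\chi\ge\psi\ge0$, and $\chi(y)=0$. Since $y\in\ri E$,
there is a vector $p$ parallel to $E$ with
$\chi(z)\le p\cdot(z-y)+(\tau+\mu)|z-y|^2$ on $E$. The inequality $\chi\ge0$ forces
$p=0$, which proves \eqref{Eq.Upper}.

If $y$ lies in a facet $H$ of $F$, then also
\begin{equation}\label{Eq.Lower}
 \psi(z)\ge(\tau-\mu)|z-y|^2\qquad(z\in H).
\end{equation}
Indeed, $\psi-(\tau-\mu)|\cdot-y|^2$ is convex on $H$ and vanishes at $y$. Its
one-sided directional derivatives at $y$ are non-negative because $\psi\ge0$.

\textit{Step 2: the position of the contact points.} Let $y\ne y'$ be contact
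points, and let $E'$ be the smallest face containing $y'$. By \eqref{Eq.Lower} they
lie in no common facet, so (G1) and (G2) apply. For any facet $H\ni y$, Step 1
gives
\begin{equation}\label{Eq.Both}
 (\tau-\mu)|z-y|^2\le(\tau+\mu)|z-y'|^2\qquad(z\in H\cap E').
\end{equation}

Suppose that $y$ lies in two facets. By (G2), $y'$ is a convex combination
$t_1z_1+t_2z_2$ of points satisfying \eqref{Eq.Both}, with
$V:=\sum_it_i|z_i-y'|^2\le\kappa^2|y-y'|^2$. Since
$\sum_it_i|z_i-y|^2=V+|y-y'|^2$, averaging \eqref{Eq.Both} yields
\[
 (\tau-\mu)|y-y'|^2\le2\mu V\le2\kappa^2\mu|y-y'|^2 .
\]
This contradicts $\tau-\mu\ge3\kappa^2\mu$. So $y$ lies either in $\ri F$ or in the
relative interior of a facet $H$.

In the second case we claim that
\begin{equation}\label{Eq.Trans}
 |y-y'|\le\sigma d,\qquad d=\dist(y',\aff H),
\end{equation}
with $\sigma^2=6\kappa^2$ in general and $\sigma^2=8/3$ for a box. This is
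immediate under the first alternative of (G1). Under the second, \eqref{Eq.Both}
and $\tau\ge4\mu$ give $|z-y|^2\le\frac53|z-y'|^2$, and therefore
$|y-y'|\le(1+\sqrt{5/3})\kappa d\le\sqrt6\,\kappa d$. For a box, $z$ is the
orthogonal projection of $y'$ onto $H$, so $|y-y'|^2=|z-y|^2+d^2\le\frac83d^2$.

\textit{Step 3: moving the contact points and their weights.} Fix $\xi$ parallel to
$F$, and let $E_j$ be the smallest face containing $x_j$. For each $j$ we find an
index $j'$ and a decomposition
\begin{equation}\label{Eq.Split}
 \xi=\xi_j+s_j(x_{j'}-x_j),\qquad \xi_j\text{ parallel to }E_j,\qquad
 |\xi_j|\le\sigma|\xi| .
\end{equation}
If $x_j\in\ri F$, take $\xi_j=\xi$ and $s_j=0$. Otherwise $x_j\ne x$, so there is
another contact point $x_{j'}$, and $E_j$ is a facet by Step 2. Let $\xi_j$ be the
projection of $\xi$ onto the direction space of $E_j$ along $x_{j'}-x_j$. The
vectors $\xi$ and $\xi_j$ have the same component orthogonal to $x_{j'}-x_j$. By
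\eqref{Eq.Trans}, this component has length at least $|\xi_j|/\sigma$, which gives
\eqref{Eq.Split}.

Averaging \eqref{Eq.Split} with the weights $\theta_j$, we obtain
$\xi=\sum_j\theta_j\xi_j+\sum_j\alpha_jx_j$ with $\sum_j\alpha_j=0$. For small
$|t|$ set
\[
 \theta_j(t)=\theta_j+t\alpha_j>0,\qquad
 x_j(t)=x_j+\frac{t\theta_j}{\theta_j(t)}\,\xi_j\in E_j .
\]
Then $\sum_j\theta_j(t)=1$ and $\sum_j\theta_j(t)x_j(t)=x+t\xi$. By \eqref{Eq.Gap}
and \eqref{Eq.Upper},
\[
 (q-w)(x+t\xi)\le(\tau+\mu)t^2\sum_j\frac{\theta_j^2}{\theta_j(t)}|\xi_j|^2
 \le(\tau+\mu)\sigma^2t^2|\xi|^2\,(1+O(|t|)).
\]
Since $(q-w)(x)=0$, condition \eqref{Eq.Schwarz} holds at $x$ with the constant
$(\tau+\mu)\sigma^2-\tau$. This is at most $30\kappa^4\mu$ in general, and equals
$28\mu/3$ for a box. Thus $w$ is $\Lambda\mu$-semiconvex on $F$. It is also
$\tau$-semiconcave with $\tau\le\Lambda\mu$, and the induction is complete.

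\textit{Part $(iii)$:} Put $R=2\sqrt{O_f/\lambda}$, and let $y\in P$ satisfy
$\dist(y,\partial P)>R$. By Proposition \ref{Prop.Basic}$(iii)$, the minimizing
combinations for $u(y)$ and for $C^l_\lambda(\tilde f)(y)$ lie within $R$ of $y$.
There the lower semicontinuous envelopes of $f$ and $\tilde f$ agree, so
$\varphi_P(y)=u(y)=C^l_\lambda(\tilde f)(y)$. If $\dist(x,\partial P)>2R$, this
holds for all $y$ within $R$ of $x$. Since $\tau_n\ge\lambda$, the same argument
shows that the two upper transforms agree at $x$. \hfill$\square$

\medskip
\noindent{\bf Proof of Theorem \ref{Thm.Main}.}
\textit{$(i)\Rightarrow(ii)$:} Take balls $B_a$ and simplices $\Delta_a\subset P$
as in Proposition \ref{Prop.Geom}$(i)$. Choose non-negative
$\chi_a\in C_c^\infty(B_a)$ with $\sum_a\chi_a=1$ on $P$. Let $w_a$ be the graded
transform of $f|_{\Delta_a}$ on $\Delta_a$, defined with $r=\infty$, and put
\[
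 S_\lambda f=\sum_a\chi_aw_a ,
\]
each term being extended by zero outside $B_a$. This map preserves order and
commutes with the addition of constants, so it is nonexpansive. On $\Delta_a$,
\eqref{Eq.Intr} and Theorem \ref{Thm.Graded}$(i)$ give
\[
 C^l_\lambda(f;P)\le C^l_\lambda(f;\Delta_a)\le w_a\le
 C^u_\lambda(f;\Delta_a)\le C^u_\lambda(f;P),
\]
which proves the inequalities in \eqref{Eq.Pinch}.

For the regularity we may assume $\inf f=0$. Let $C$ denote constants depending
only on $P$ and the fixed cover and partition. We have $0\le w_a\le O_f$, and
$w_a\in\B_{C\lambda}(\Delta_a)$ by Theorem \ref{Thm.Graded}$(ii)$. Taylor's formula
gives $|\nabla w_a(x)\cdot(p-x)|\le O_f+C\lambda$ for every $x\in\Delta_a$ and
every vertex $p$ of $\Delta_a$. Hence $|\nabla w_a|\le C(\lambda+O_f)$. By the
product rule, $\nabla S_\lambda f$ is $C(\lambda+O_f)$-Lipschitz on $P$.

\textit{$(ii)\Rightarrow(iii)$ and $(ii)\Rightarrow(iv)\Rightarrow(v)$:} For a
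$\lambda$-pair $(u,v)$, Proposition \ref{Prop.Basic}$(i)$ gives
\[
 u=C^l_\lambda(u;P)\le S_\lambda u\le C^u_\lambda(u;P)\le C^u_\lambda(v;P)=v .
\]
This proves $(iv)$, and the case of affine $u=v$ proves $(iii)$. Statement $(v)$
follows from $(iv)$, since its pairs are $\lambda$-pairs for every $\lambda>0$.

\textit{$(iii)\Rightarrow(v)$:} Let $S$ be the map, let $\ell$ be affine, and
suppose $\ell\le f$. Then $\ell\le Sf$. This is clear if $S$ preserves order. If
$S$ is nonexpansive, put $c=\max(f-\ell)$ and observe that
$\|Sf-\ell-c\|_\infty\le\|f-\ell-c\|_\infty\le c$. Similarly, $f\le\ell$ implies
$Sf\le\ell$. Now $u$ is the supremum of its affine minorants, and $v\ge u$ is the
infimum of its affine majorants. Therefore $u\le Su\le v$.

\textit{$(v)\Rightarrow(i)$:} By Example \ref{Ex.Vertex}, it suffices to show that
$P$ has finitely many extreme points. Suppose instead that there are extreme points
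$p_k\to p$ with $p_k\ne p$. Let $E$ be the face of $P$ with $p\in\ri E$; it is
closed. Points of $E\setminus\{p\}$ near $p$ are not extreme, so we may assume that
$p_k\notin E$ for all $k$. Put $a_k=|p_k-p|^{1/2}$.

Apply \eqref{Eq.Rep} with $\lambda=0$ at the extreme point $p_k$. It provides an
affine function $m_k$ such that
\[
 m_k\le2a_k\min\Big\{1,\frac{\dist(\cdot,E)}{\dist(p_k,E)}\Big\}\ \text{ on }P,
 \qquad m_k(p_k)\ge a_k .
\]
The function $u=\sup\{0,m_1,m_2,\dots\}$ is convex and vanishes on $E$. As
$a_k\to0$, it is a uniform limit of finite maxima, and hence continuous.

Every convex combination representing $p$ is supported in $E$. So the upper version
of \eqref{Eq.Rep} provides, for each $j\ge1$, an affine function $\ell_j$ such that
\[
 \ell_j\ge u+j\dist(\cdot,E)\ \text{ on }P,\qquad \ell_j(p)\le1/j .
\]
The function $v=\inf_j\ell_j\ge u\ge0$ is concave and upper semicontinuous. Since
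$\ell_j\ge0$ on $E$ and $p\in\ri E$, we have $\ell_j\to0$ on $E$. Thus $v$ vanishes
on $E$ and is continuous at each point of $E$. Near any other point, $v$ is the
minimum of finitely many $\ell_j$, so $v$ is continuous on $P$.

Every $w$ between $u$ and $v$ satisfies $w(p)=0$ and $w(p_k)\ge|p_k-p|^{1/2}$. It
is therefore not differentiable at $p$, contrary to $(v)$. \hfill$\square$

\medskip
\noindent{\bf Proof of Corollary \ref{Cor.Simplex}.}
On a simplex take $S_\lambda=\G_\lambda$, defined with $r=\infty$. As above, the
stronger form of $(ii)$ implies the stronger form of $(iv)$. Assume the latter.
Then $P$ is a polytope by Theorem \ref{Thm.Main}. Given any data on the vertices,
let $(u,v)$ be as in Example \ref{Ex.Vertex}. For each $\lambda>0$ the inserted
function interpolates the data, and it differs from any of its tangent planes by at
most $C\lambda(\diam P)^2$. Letting $\lambda\to0$, we see that the data are the
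restriction of an affine function. Hence the vertices are affinely independent.
\hfill$\square$

\medskip
\noindent{\bf Proof of Theorem \ref{Thm.Cube}.}
\textit{Part $(i)$:} Replace $v$ by $\min\{v,\sup u\}$, subtract $\inf u$, and
divide by $\lambda+O_u$. We may then assume that $(u,v)$ is a $1$-pair with
$0\le u\le v\le1$, and we must obtain $K=2100\,n$. Put $\gamma=v-u$. For $x,y\in P$
define $m(x,y)\in P$ by
\[
 m(x,y)_j=\begin{cases}\min\{x_j,y_j\}&\text{if }x_j+y_j\le1,\\
 \max\{x_j,y_j\}&\text{otherwise.}\end{cases}
\]
We construct, one coordinate at a time, a Lipschitz vector field which serves as a
common gradient for $u$ and $v$.

\textit{Step 1: comparison of slopes.} Fix $i$, and let
$P^+=P\cap\{x_i\le\frac23\}$ and $P^-=P\cap\{x_i\ge\frac13\}$. For $x\in P^+$ and
$0<t\le\frac16$ set
\[
 A(x,t)=\frac{u(x+te_i)-v(x)}{t},\qquad B(x,t)=\frac{v(x+te_i)-u(x)}{t}.
\]
By semiconvexity and $\gamma\ge0$, the function $A(x,t)+t$ is nondecreasing in $t$.
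Likewise, $B(x,t)-t$ is nonincreasing. We claim that
\begin{equation}\label{Eq.Slopes}
 A(x,t)-B(y,s)\le74\,(t+s+|x-y|)\qquad(x,y\in P^+,\ 0<s,t\le\tfrac16).
\end{equation}
Monotonicity gives $A\le\frac{37}6$ and $B\ge-\frac{37}6$, which settles the case
$|x-y|>\frac16$. Otherwise let $T=\max\{t,s,|x-y|\}\le\frac16$ and $m=m(x,y)$. The
points $2x-m$, $2y-m$ and $z=m+2Te_i$ all belong to $P$, and $|x-m|,|y-m|\le T$.
The point $x+Te_i$ is the midpoint of $z$ and $2x-m$, while $x$ is the midpoint of
$m$ and $2x-m$. Hence
\begin{align*}
 u(x+Te_i)&\le\tfrac12u(z)+\tfrac12u(2x-m)+4T^2,\\
 v(x)&\ge\tfrac12v(m)+\tfrac12v(2x-m)-T^2 .
\end{align*}
Subtracting and using $u\le v$, we get $TA(x,T)\le\frac12(u(z)-v(m))+5T^2$. In the
same way, $TB(y,T)\ge\frac12(v(z)-u(m))-5T^2$. Thus $A(x,T)-B(y,T)\le10T$, and
monotonicity gives $A(x,t)-B(y,s)\le12T$. This proves \eqref{Eq.Slopes}.

\textit{Step 2: the vector field.} As in McShane's extension formula \cite{McS34},
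define for $y\in P^+$
\[
 g^+(y)=\sup\{A(x,t)-74t-74|x-y|:\ x\in P^+,\ 0<t\le\tfrac16\}.
\]
By \eqref{Eq.Slopes}, this function is finite and $74$-Lipschitz, and for
$0<t\le\frac16$ it satisfies
\begin{equation}\label{Eq.gplus}
 u(y+te_i)-v(y)-74t^2\le t\,g^+(y)\le v(y+te_i)-u(y)+74t^2 .
\end{equation}
Taking $t=\frac16$ gives $|g^+|\le19$. By reflection there is a function $g^-$ on
$P^-$, with the same two bounds, which satisfies \eqref{Eq.gplus} for
$-\frac16\le t<0$. For $y\in P^+\cap P^-$, add the inequalities for $g^+$ at $t$
and for $g^-$ at $-t$. Semiconvexity of $u$ and semiconcavity of $v$ then give
\[
 t\,|g^+(y)-g^-(y)|\le2\gamma(y)+150t^2\qquad(0<t\le\tfrac16).
\]
Let $\eta$ equal $1$ on $[0,\frac13]$, equal $0$ on $[\frac23,1]$, and be affine in
between. Set $g_i(y)=\eta(y_i)g^+(y)+(1-\eta(y_i))g^-(y)$. Then $|g_i|\le19$, $g_i$
is $188$-Lipschitz on $P$, and
\begin{equation}\label{Eq.gi}
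 \begin{split}
 u(y+te_i)&\le u(y)+tg_i(y)+3\gamma(y)+224t^2,\\
 v(y+te_i)&\ge v(y)+tg_i(y)-3\gamma(y)-224t^2
 \end{split}
\end{equation}
whenever $y\in P^+$ and $0<t\le\frac16$, or $y\in P^-$ and $-\frac16\le t<0$. We do
this for each $i$ and put $g=(g_1,\dots,g_n)$.

\textit{Step 3: removal of the gap $\gamma$.} Let $a\ne b$ be points of $P$, and
let $s=\sum_i|a_i-b_i|$. We claim that
\begin{equation}\label{Eq.Key}
 u(a)-v(b)-g(a)\cdot(a-b)\le900\,s^2\le900\,n|a-b|^2 .
\end{equation}
If $s>\frac1{18}$, the left side is at most $1+19s\le666s^2$. Otherwise let $T=3s$
and $m=m(a,b)$. Put $\epsilon_i=1$ if $a_i+b_i\le1$, and $\epsilon_i=-1$ if not.
Then
\[
 a=m+\sum_i\alpha_i\epsilon_iTe_i,\qquad b=m+\sum_i\beta_i\epsilon_iTe_i,
\]
with $\alpha_i,\beta_i\ge0$ and $\sum_i(\alpha_i+\beta_i)=\frac13$. So $a$ and $b$
are convex combinations of $m$ and the points $m+\epsilon_iTe_i$, and
\eqref{Eq.gi} applies with $y=m$ and $t=\epsilon_iT$. The convexity of
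$u+|\cdot-m|^2$ and the concavity of $v-|\cdot-m|^2$ yield
\begin{align*}
 u(a)&\le u(m)+g(m)\cdot(a-m)+(3\gamma(m)+225T^2)\textstyle\sum_i\alpha_i,\\
 v(b)&\ge v(m)+g(m)\cdot(b-m)-(3\gamma(m)+225T^2)\textstyle\sum_i\beta_i .
\end{align*}
On subtracting, the terms in $\gamma(m)$ cancel against $u(m)-v(m)$, and we are
left with $u(a)-v(b)\le g(m)\cdot(a-b)+675s^2$. Finally,
$|(g(m)-g(a))\cdot(a-b)|\le188|a-m|s\le188s^2$. This proves \eqref{Eq.Key}, which
also holds trivially for $a=b$.

\textit{Step 4: passage to the whole space.} Let $K=2100\,n$, and for $a,b\in P$
and $z\in\R^n$ put
\[
 q_a^-(z)=u(a)+g(a)\cdot(z-a)-K|z-a|^2,\qquad
 q_b^+(z)=v(b)+g(b)\cdot(z-b)+K|z-b|^2 .
\]
Write $D=|z-a|^2+|z-b|^2$, so that $|a-b|^2\le2D$. By \eqref{Eq.Key},
\begin{align*}
 q_a^-(z)-q_b^+(z)&\le900\,n|a-b|^2+188\sqrt n\,|a-b|\,|z-b|-KD\\
 &\le(1800\,n+266\sqrt n-K)D\le0 .
\end{align*}
Hence $U=\sup_aq_a^-$ and $V=\inf_bq_b^+$ are finite and form a $K$-pair on $\R^n$,
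with $u\le U\le V\le v$ on $P$. Define
\[
 w(z)=\co[V+K|\cdot|^2](z)-K|z|^2
 =\inf\sum_j\theta_j\big(V(z+\xi_j)+K|\xi_j|^2\big),
\]
the infimum being over finite convex combinations with $\sum_j\theta_j\xi_j=0$. The
first expression shows that $w$ is $K$-semiconvex and that $U\le w\le V$. The
second exhibits $w$ as an infimum of $K$-semiconcave functions. Therefore
$w\in\B_K(\R^n)$, and its restriction to $P$ is the required function.

\textit{Part $(ii)$:} Take $(u,v)$ from Example \ref{Ex.Corner} with
$\tau=\lambda$. This is a $\lambda$-pair, and $O_u\to0$ as $\rho\to0$. If
$w\in\B_K(P)$ lies between $u$ and $v$, then \eqref{Eq.Edges} gives $w(0)=0$ and
$\nabla w(0)=0$, so that $w(z)\le K|z|^2$. At $z=(\rho/n,\dots,\rho/n)$ we obtain
\[
 \frac{K\rho^2}{n}\ge\pi(z)=2\lambda\rho^2-\frac{\lambda\rho^2}{n},
\]
that is, $K\ge(2n-1)\lambda$. \hfill$\square$

\medskip
\noindent{\bf Proof of Theorem \ref{Thm.Num}.}
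Each $y\in P$ is the average, with multilinear weights, of the vertices of the
smallest closed grid cell, of any dimension, that contains it. These vertices lie
within $h\sqrt n$ of $y$ and belong to every face containing $y$. Their mean square
distance from $y$ is at most $\nu=nh^2/4$. We replace each point of an optimal
combination by this average, and compare the two transforms at grid points.

Applied to \eqref{Eq.Rep}, this gives
$0\le u^h-u\le\omega_f(h\sqrt n)+\lambda\nu$.

Next consider \eqref{Eq.RepUp} for a face $F$ of dimension $k$. Put $\mu_0=\lambda$
and $\mu_k=10^{k-1}\lambda$ for $k\ge1$. On each facet of $F$, the function
$\varphi_F$ is $\mu_{k-1}$-semiconvex by Theorem \ref{Thm.Graded}$(ii)$. Moreover
$\varphi_F\ge u$, with equality on $\ri F$. The replacement therefore lowers the
mean of $\varphi_F$ by at most $\mu_{k-1}\nu$, and so
\[
 0\le C^u_{\tau_k}(\varphi_F;F)-C^u_{\tau_k}(\varphi_F;F_h)\le
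 (\tau_k+\mu_{k-1})\nu\qquad\text{on }F_h .
\]
The discrete transforms are nonexpansive, so the errors of the successive stages
add. Since
\[
 \lambda+\sum_{k=1}^n(\tau_k+\mu_{k-1})
 =3\lambda+\tfrac59(10^{n-1}-1)\lambda\le4\cdot10^{n-1}\lambda,
\]
the estimate follows. \hfill$\square$

\end{document}
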